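# Causal Triggering of a Poisson Packet Stream: The Optimal Mean Wait for Equal-Size Packets Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a triggered packet stream, each packet of a Poisson primary stream causes one secondary packet to join the same queue later. With i.i.d. triggering delays of finite mean, the secondary stream is also Poisson, and the mean waiting time at load $\rho$ is of order $1/(1-\rho)$. We ask how small it can be when the delays may depend on the past. A triggering rule sees primary arrivals only as they occur, sends exactly one secondary per primary, and must keep the secondary stream exactly Poisson. For equal deterministic service times, we prove that the optimal mean waiting time is of exact order $\log\frac1{1-\rho}$ as $\rho\uparrow1$. This order is attained by a centralized randomized rule whose delays are $O((1-\rho)^{-6})$ service times, and knowledge of the future cannot improve it. If both classes have i.i.d. service times with a common law of finite variance, the optimum is within an additive logarithmic term of the $\mathrm{D/G/1}$ value. The proof steers the zeros of the Laplace transform of a hidden backlog on logarithmically many scales.

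## I. Introduction

Many protocols follow a packet with a second one, such as a replica or a detailed report, without waiting for feedback. Rahnamania, Mandjes and Ashtiani [1] model this by the $\mathrm{M^T/G/1}$ queue, in which each Poisson primary customer triggers a secondary customer after an independent delay. They show that both streams are Poisson although their superposition is not a renewal process, and they analyze exponential delays.

In [2], the same authors treat arbitrary i.i.d. delays of finite mean. The workload then lies stochastically between the workloads for independent streams and for simultaneous arrival of each pair. Thus no delay distribution does better than independence.

This raises a basic question. Is this congestion forced by causal, one-to-one triggering between two Poisson streams, or only by the independence of the delays? We show that for equal-size packets, dependent delays can reduce $1/(1-\rho)$ to $\log\frac1{1-\rho}$, and no further.

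### A. Modeling and Analysis Challenges

Dependent Poisson processes, including negatively correlated ones, are classical [3], [4]. If the entire primary stream were known in advance, the Komlós–Major–Tusnády coupling [5] would supply a Poisson stream that cancels its fluctuations up to a logarithmic error. That coupling fixes the counts of long intervals first, so it cannot run online. We need a causal coupling in the sense of [6]. Online thinning achieves polylogarithmic discrepancy [7], but it does not have to preserve a Poisson law.

There are two obstacles. First, the Poisson law is skewed, so no Poisson stream mirrors another exactly. Second, an error that can be read from the past of the secondary stream cannot be corrected on average, because the future of that stream is independent of its past. Errors must therefore be stored in a backlog that is hidden from an observer of the secondary stream.

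Hiding a backlog behind a Poisson output is familiar from Burke's theorem [8]. Realizing a prescribed sequence of conditional laws is the splitting idea of Aumann and Maschler [9]. Our main task is to find conditional laws that stay on the positive half-line and have logarithmic mean.

### B. Contributions

- *An optimal causal rule.* For equal deterministic service times, we construct a one-to-one causal rule with an exactly Poisson secondary stream and logarithmic mean wait. We know of no earlier causal coupling with a logarithmic or polylogarithmic bound of this kind.
- *A matching lower bound.* It holds for all jointly stationary Poisson pairs, so causality costs at most a constant factor.
- *General service times.* For a common service law of finite variance, the contribution of arrival variability to the Pollaczek–Khinchine formula can be reduced to a logarithmic term.

### C. Organization

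Section II discusses the setting, and Section III states the results. Section IV gives the construction, and Section V concludes. The appendices prove the lower bound and two lemmas.

## II. Applications in Communication

Consider a gateway that sees the primary packets of all users and decides when to send their replicas or follow-up reports. If the secondary stream were unconstrained, the gateway could simply fill the gaps in the primary stream. A Poisson constraint is natural when the secondary stream later feeds equipment dimensioned for Poisson traffic, or when its timing must look like Poisson cover traffic.

Our results give the fundamental cost of this constraint. They are not a protocol proposal, since the constants are large and the triggering delays are long.

## III. System Model and Main Results

### A. Arrival Process and Queue Dynamics

A single FCFS server with an infinite buffer receives jointly stationary streams $N_{\mathrm P}$ and $N_{\mathrm S}$ of primary and secondary customers.

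**Definition 1** (Causal triggering rule). A causal triggering rule is such a pair, together with a stationary one-to-one matching of primaries to later secondaries, for which:

1. each stream is a Poisson process of rate $\lambda$;
2. for every $t$, the primary arrivals after $t$ are independent of both streams, and of the matches completed, up to time $t$.

The primary stream is thus causally independent in the sense of [1]. Any i.i.d. delays give an example.

Let $b$ be the mean service time and $\rho=2\lambda b<1$. Write $V$ for the stationary workload, and $W$ for the wait in the queue of a typical customer of the combined stream. As in [1], the triggering delay is not part of $W$. For deterministic service times, Brumelle's formula [10] reads

$$\mathbb E[V]=\rho\,(\mathbb E[W]+b/2).\tag{1}$$

### B. Optimal Waiting Times

**Theorem 1.** *Let all service times equal $b$. There are absolute constants $c,C>0$ and $\rho_0<1$ such that the following hold for $\rho_0<\rho<1$.*

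*(i) Some causal triggering rule, with all delays at most $Cb(1-\rho)^{-6}$, has*
$$\mathbb E[W]\le Cb\log\frac1{1-\rho}.$$

*(ii) Every jointly stationary pair of rate-$\lambda$ Poisson streams, causal or not, has*
$$\mathbb E[W]\ge cb\log\frac1{1-\rho}.$$

**Corollary 2.** *Let the service times of both classes be i.i.d. with mean $b$ and variance $\sigma^2<\infty$, independent of the arrivals. For $\rho_0<\rho<1$ and an absolute constant $C$, the infimum over causal triggering rules satisfies*
$$\frac{\lambda\sigma^2}{1-\rho}-\frac b2\ \le\ \inf\mathbb E[W]\ \le\ \frac{\lambda\sigma^2}{\rho(1-\rho)}+Cb\log\frac1{1-\rho}.$$

For comparison, i.i.d. delays of finite mean give $\mathbb E[W]\ge\lambda(\sigma^2+b^2)/(1-\rho)$ by [2].

Theorem 1(ii) is proved in Appendix A. The core of Theorem 1(i) is the following online coupling.

**Proposition 3.** *Let $T$ be large and let $\xi_1,\dots,\xi_T$ be i.i.d. Poisson$(1)$. There are i.i.d. Poisson$(1)$ variables $\zeta_1,\dots,\zeta_T$, with $\zeta_n$ a function of $\xi_1,\dots,\xi_n$ and independent randomness, such that*
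$$Q_n:=\max_{0\le j\le n}\sum_{i=j+1}^n(\xi_i+\zeta_i-2)$$
*satisfies $\mathbb E[Q_n]\le C\log T$ for all $n\le T$, with $C$ absolute.*

## IV. Transform-Domain Construction

We seek a hidden variable $H_n\ge0$, of mean $O(\log T)$, such that $H_n-H_{n-1}=\xi_n+\zeta_n-2$ with high probability. We first design the transform of its conditional law given the secondary stream, and then realize that law.

### A. State Space and Dynamics

We use absolute constants $\Lambda,\mu,M,s_0$, chosen in that order in Appendix B. The constant $\mu$ is small and the others are large. Put
$$U=\Lambda^{1/2},\qquad A=\Lambda^2,\qquad s_k=s_0\Lambda^k,\qquad \varepsilon_k=1/s_k.$$
Two further parameters, $K$ and $P$, will be of order $\log T$.

For a Laurent series $F=\sum_n c_n\theta^n$, define
$$\|F\|_k^2=\sum_n(1+|n|)^2|c_n|^2(\varepsilon_k/2)^{2n}.$$
This is a first-order Sobolev norm on the circle $|\theta|=\varepsilon_k/2$. Up to absolute constants, it dominates the supremum on that circle and is submultiplicative. Deleting terms does not increase it. Let $\mathcal H$ be the Hilbert space of real power series with norm $\|\cdot\|_0$.

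A *state* consists of $a\in\mathbb R$, a series $G=G_0+G_1\theta+\cdots$ in $\mathcal H$, and numbers $\tau_1,\dots,\tau_K$ with $|\tau_k-s_k|<M$. Its transform is

$$R(\theta)=e^{P\theta^2/2-a\theta+\theta^2G(\theta)}\prod_{k=1}^K\frac{1+\tau_k\theta}{1+(s_k+M)\theta}.\tag{2}$$

The first factor will describe a nearly Gaussian law. The $k$th factor of the product, called *level $k$*, is the Laplace–Stieltjes transform of a mixture of an atom at zero and an exponential law. Its mean is $s_k+M-\tau_k\le2M$, however large $s_k$ is.

The state starts from $G=0$ and $\tau_k=s_k$, and is driven by a unit-rate Poisson process $N$. At a point of $N$, the series $-a\theta+\theta^2G$ increases by a series $h_0$, and each $\tau_k$ increases by a number $\Delta_k$. These jumps are specified in Section IV-B. Write

$$h_k(\theta)=h_0(\theta)+\sum_{j=1}^k\log\Big(1+\frac{\Delta_j\theta}{1+\tau_j\theta}\Big)=f_k\theta+v_k\theta^2+w_k\theta^3+\cdots.\tag{3}$$

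A point of $N$ thus multiplies $R$ by $e^{h_K}$. Between points we require

$$-\dot a\,\theta+\theta^2\dot G+\sum_{k=1}^K\frac{\dot\tau_k\theta}{1+\tau_k\theta}=e^{-\theta}+2\theta-e^{\theta+h_K(\theta)}.\tag{4}$$

The right side is meromorphic in $|\theta|<\varepsilon_0/2$, vanishes at $0$, and has at most simple poles, at the points $-1/\tau_k$. Matching residues gives

$$\dot\tau_k=-\varrho_k\Delta_k,\qquad \varrho_k=e^{-1/\tau_k+h_0(-1/\tau_k)}\prod_{j\ne k}\Big(1-\frac{\Delta_j}{\tau_k-\tau_j}\Big).\tag{5}$$

The analytic remainder determines $\dot a$ and $\dot G\in\mathcal H$.

### B. Choice of the Jumps

Put $d_k=s_k-\tau_k$, and let $\ell_k=M-|d_k|$ be the distance of level $k$ from its boundary. Define a barrier by $\beta(\ell)=A\log(A/\ell)-A+\ell$ for $\ell<A$, and $\beta(\ell)=0$ otherwise. The quantities to be stabilized are $y_0=\varepsilon_0G\in\mathcal H$ and, for $k\ge1$,

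$$y_k=x_k+\operatorname{sgn}(d_k)\beta(\ell_k),\qquad x_k=\varepsilon_k\Big(G_0+\varepsilon_{k+1}G_1+\sum_{j=1}^k\int_{\tau_j}^{s_j}(z-\varepsilon_{k+1}z^2)\,dz\Big).\tag{6}$$

Write $|y_0|=\|y_0\|_0$ and $\hat y_k=y_k/\max(1,|y_k|)$.

At each integer time, and just after each point of $N$, label level $k\ge1$ *recovering* if $\ell_k<3A$ and *active* otherwise. The labels are frozen between these times. Set $h_0=U\varepsilon_0\theta\,\hat y_0$, and define successively, for $k=1,\dots,K$,

$$\Delta_k=\begin{cases}\dfrac{U\varepsilon_k\hat y_k-f_{k-1}-\varepsilon_{k+1}v_{k-1}}{1-1/\Lambda},&k\text{ active},\\[2ex] \tfrac12\operatorname{sgn}(d_k)\,\varepsilon_k\min(\ell_k,A),&k\text{ recovering}.\end{cases}\tag{7}$$

Here $-f_k$ is the jump in the combined mean of the first factor and levels $1,\dots,k$. An active level absorbs most of the jump that reaches it. A recovering level passes that jump upward while it drifts away from its boundary. The next lemma says that almost nothing passes the last level.

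**Lemma 4.** *The constants can be chosen so that, for every $K$, the process exists for all time and $\sum_k|\Delta_k|\le1$. Moreover, at all times,*
$$\mathbb E[e^{\mu|y_0|}]\le C,\qquad \mathbb E[f_K^2]\le C\varepsilon_K^2,$$
*where $C$ does not depend on $K$.*

*Proof.* See Appendix B. ∎

### C. From Transforms to an Online Coupling

Let $r=\varepsilon_0/16$. Fix a smooth even function $\chi$ that equals $1$ on $[-r,r]$ and is supported in $[-2r,2r]$. Define the signed density
$$\gamma(z)=\frac1{2\pi}\int e^{iy(z-a)-Py^2/2-y^2G(iy)}\chi(y)\,dy,$$
whose integral is one.

**Lemma 5.** *There are constants $c_0,c,C>0$ such that the following hold for large $P$.*

*(i) If $\|G\|_0\le c_0P$, then $\gamma>0$ on the interval $|z-a|\le Pr/10$, and the integral of $|\gamma|$ outside it is at most $e^{-cP}$.*

*(ii) In every state, $\|\gamma\|_{L^1}\le CP^2e^{\mu|y_0|/2}$.*

*Proof.* See Appendix C. ∎

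*Proof of Proposition 3.* Take $K=\lceil11\log T\rceil$ and $P=C_1\log T$, with $C_1$ large. Start from $a=MK+P+1$. Let $\mathcal G_n$ be the history of $N$ on $[0,n]$, and put $\zeta_n=N(n-1,n]$.

*Step 1: an exact identity.* Fix an imaginary $\theta$ with $|\theta|\le2r$, and consider
$$R_t(\theta)\exp\big(\theta N(0,t]-(e^{-\theta}-1+2\theta)t\big).$$
At each point of $N$, this process is multiplied by the bounded factor $e^{\theta+h_K}$. By (4), its logarithmic derivative between points is $1-e^{\theta+h_K}$. It is therefore a martingale, and
$$\mathbb E\big[e^{\theta(\zeta_{n+1}-1)}R_{n+1}(\theta)\mid\mathcal G_n\big]=R_n(\theta)\,\mathbb E[e^{-\theta(\xi-1)}],$$
where $\xi$ is an independent Poisson$(1)$ variable.

Let $\kappa_n$ be the probability law whose transform is the product in (2), and put $\pi_n=\gamma_n*\kappa_n$. Multiplying by $\chi$ and inverting gives

$$\mathbb E[\pi_{n+1}(z+\zeta_{n+1}-1)\mid\mathcal G_n]=\mathbb E[\pi_n(z-\xi+1)\mid\mathcal G_n].\tag{8}$$

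*Step 2: passing to probability densities.* The mean
$$m=-R'(0)=a+\sum_k(M+d_k)$$
jumps by $-f_K$. By (4), it has derivative $f_K$ between jumps. Hence it is a martingale, and Lemma 4 gives $\mathbb E[(m_n-m_0)^2]\le CT^{-21}$ for $n\le T$.

Call time $n$ *good* if $|m_n-m_0|\le1$ and $\|G\|_0\le c_0P$. By Lemma 4 and the choice of $C_1$, each $n\le T$ is good with probability at least $1-T^{-20}$. At a good time, $P\le a\le2MK+P+2$.

At a good time, restrict $\gamma_n$ to the interval in Lemma 5(i), normalize it, and convolve it with $\kappa_n$. Call the result $\hat\pi_n$. At other times, let $\hat\pi_n$ be uniform on $[0,1]$. In both cases, $\hat\pi_n$ is a probability density on $[0,\infty)$ with mean $O(\log T)$. Lemmas 4 and 5 and the Cauchy–Schwarz inequality give

$$\mathbb E\|\pi_n-\hat\pi_n\|_{L^1}\le2e^{-cP}+CP^2T^{-10}\le T^{-5}.\tag{9}$$

*Step 3: generating $N$ online.* Draw $H_0$ from $\hat\pi_0$. Suppose that $N$ has been generated on $[0,n]$, and that $H_n$ has density $\hat\pi_n$ given $\mathcal G_n$.

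Consider the following target law given $\mathcal G_n$. Extend $N$ by an independent Poisson path on $(n,n+1]$, and then draw $H_{n+1}$ from $\hat\pi_{n+1}$. Under this law, $H_{n+1}-\zeta_{n+1}+1$ has a distribution close to that of $H_n+\xi_{n+1}-1$. Indeed, by (8) and (9), the expected total variation distance between the two conditional distributions is at most $2T^{-5}$.

Given $\mathcal G_n$, take a maximal coupling of these two variables, and extend it to the new path and $H_{n+1}$. After observing $\xi_{n+1}$, sample the path and $H_{n+1}$ from this coupling, conditionally on the value of $H_n+\xi_{n+1}-1$.

Given $\mathcal G_n$, the outcome has exactly the target law. By induction, $N$ is Poisson and $H_n$ has density $\hat\pi_n$ given $\mathcal G_n$. Outside an event of probability at most $2T^{-4}$, we have $H_n-H_{n-1}=\xi_n+\zeta_n-2$ for all $n\le T$. In that case $Q_n\le H_n$, because every $H_j\ge0$.

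On the exceptional event, use $Q_n\le\sum_{i\le T}(\xi_i+\zeta_i)$ and Cauchy–Schwarz. Thus $\mathbb E[Q_n]\le\mathbb E[H_n]+O(1/T)$. ∎

### D. One-to-One Triggering

*Proof of Theorem 1(i).* Scale time so that $\lambda=1$. Put
$$\eta=2(1-\rho)/\rho,\qquad L=\lceil\eta^{-3}\rceil,\qquad T=L^2.$$
Divide time into unit slots, grouped into epochs of $T$ slots. Shift this grid by an independent uniform amount in $[0,T)$.

Couple each Bernoulli$(1/n)$ variable with a Poisson$(1/n)$ variable, and then adjust the Poisson mean. This couples Bin$(S,1/n)$ and Poisson$(1)$ with mean absolute difference at most
$$|S/n-1|+S/n^2.\tag{10}$$
If $S$ is Poisson$(n)$, the mean of (10) is at most $2/\sqrt n$.

In each epoch we run three operations online, with fresh randomness. The first is a Poisson analogue of a Brownian bridge transformation of Jeulin and Yor [11].

1. Let $\xi_n$ be the primary count in slot $n$, and put $S_n=\xi_1+\dots+\xi_n$. Given $S_n$, the variable $\xi_n$ is Bin$(S_n,1/n)$. Use (10) to turn it into a Poisson$(1)$ variable $\xi_n^*$. Revealing $S_T$, and then the pairs $(\xi_n,\xi_n^*)$ in reverse order, shows that the $\xi_n^*$ are i.i.d. and independent of $S_T$.
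2. Apply Proposition 3 to $\xi^*$, obtaining $\zeta^*$ and $Q_n^*$.
3. Let $S_n'$ be the number of primaries of the *previous* epoch whose secondaries are still unscheduled. Use (10) to turn $\zeta_n^*$ into a Bin$(S_n',1/(T-n+1))$ variable $\zeta_n$. Release $\zeta_n$ of these secondaries at independent uniform times in the next slot.

The epoch totals and the sequences $\zeta^*$ of all epochs are mutually independent. Operation 3 therefore distributes an independent Poisson$(T)$ total multinomially over the slots of each epoch. So the secondary stream is exactly Poisson.

The rule is causal and stationary, and each primary is matched within $2T+1$ slots. By (10),

$$\sum_{n\le T}\mathbb E\big[|\xi_n-\xi_n^*|+|\zeta_n-\zeta_n^*|\big]\le8\sqrt T.\tag{11}$$

Let $X_{\mathrm P}(t)=N_{\mathrm P}[-t,0)-t$, and define $X_{\mathrm S}$ likewise. Then

$$V/b=\sup_{t\ge0}\big(X_{\mathrm P}(t)+X_{\mathrm S}(t)-\eta t\big).\tag{12}$$

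For either stream, $\exp(\eta X(t)/4-\eta^2t/16)$ is a supermartingale. Hence
$$\mathbb E\Big[\sup_{t\ge L}(X(t)-\eta t/2)^+\Big]\le\frac4\eta e^{-\eta^2L/16}=O(1).$$

It remains to consider $t\le L$. If time $0$ lies in slot $n+1$, then
$$X_{\mathrm P}(t)+X_{\mathrm S}(t)\le\xi_{n+1}+4+\max_{n-L-1\le j\le n}\sum_{i=j}^n(\xi_i+\zeta_i-2).$$
These $L+2$ slots cross an epoch boundary with probability at most $(L+2)/T$. In that case, the maximum has mean at most $2(L+2)$.

Otherwise, the maximum is at most $Q_n^*$ plus the changes made to these slots in operations 1 and 3. By (11), those changes contribute at most $8(L+2)/\sqrt T$ after averaging over $n$.

Thus $\mathbb E[V]/b\le C\log T+O(1)$, and (1) completes the proof. ∎

### E. General Service Times

*Proof of Corollary 2.* Let $w(d)$ be the mean wait in the $\mathrm{D/G/1}$ queue with interarrival time $d>b$. The second-moment identity for Lindley's recursion [12] gives
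$$w(d)=\frac{\sigma^2-\operatorname{Var}[I]}{2(d-b)}.$$
Here $I\in[0,d]$ is the idle time between two arrivals, and $\mathbb E[I]=d-b$. Hence $0\le\operatorname{Var}[I]\le b(d-b)$.

Under the Palm measure, $W$ is the supremum of the partial sums of service times minus interarrival times. The interarrival times have mean $d=1/(2\lambda)$. Jensen's inequality, conditionally on the service times, gives $\mathbb E[W]\ge w(d)$ and hence the lower bound.

For the upper bound, put $d'=d(1-(1-\rho)^2)$. Use the rule of Theorem 1(i) for deterministic service time $d'$. Adding and subtracting $d'$ in each summand gives
$$\mathbb E[W]\le w(d')+2Cd'\log\frac1{1-\rho}.$$
Finally, $d'-b=d\rho(1-\rho)$ and $d'\le b/\rho$. ∎

## V. Conclusion

For equal-size packets, causal one-to-one triggering between two Poisson streams forces only a logarithmic mean wait in heavy traffic. The order $1/(1-\rho)$ in the $\mathrm{M^T/D/1}$ queue comes from the independence of the delays.

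The results concern means. The construction uses rare, large backlogs, and we claim no logarithmic bound for higher moments. We have not optimized the exponent in the delay bound or determined the best constant. We also do not know whether the logarithmic term in Corollary 2 is needed when $\sigma^2>0$.

## Appendix A. Proof of Theorem 1(ii)

The classical logarithmic lower bound for strong approximation [13] concerns the two-sided error, whereas (12) requires a one-sided bound. We build a dual potential scale by scale, in the spirit of Ajtai, Komlós and Tusnády [14].

We construct functionals $\alpha_k$ of paths on $[0,3^k]$ that start at zero, such that
$$\sup_{t\le3^k}\big(X(t)+X'(t)\big)\ge\alpha_k(X)+\alpha_k(X')\tag{13}$$
for all paths $X,X'$. For a centered unit-rate Poisson path, they will satisfy
$$\mathbb E[\alpha_k]\ge k/1440,\qquad \operatorname{sd}(\alpha_k)\le2\cdot3^{k/2}.$$

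Start with $\alpha_0=0$. Given $\alpha_k$, put $T=3^k$. Let $X^1,X^2,X^3$ be the increment paths on the three thirds of $[0,3T]$, and put
$$a_j=X((j-1)T)+\alpha_k(X^j).$$
With $\theta=1/(4\sqrt T)$ and two deterministic signs to be chosen, define
$$\alpha_{k+1}(X)=\frac{a_1+a_2+a_3}3\pm\frac{\sin\theta(a_2-a_1)}{6\theta}\pm\frac{\sin\theta(a_3-a_1)}{6\theta}.$$

Write $c_j=a_j(X)+a_j(X')$. The sine is odd and 1-Lipschitz, so
$$\alpha_{k+1}(X)+\alpha_{k+1}(X')\le\frac{c_1+c_2+c_3}3+\frac{\max_jc_j-\min_jc_j}3\le\max_jc_j.$$
This proves (13) by induction.

For a Poisson path, $a_2-a_1$ and $a_3-a_1$ have mean zero. Their standard deviations are at most $(1+2\sqrt2)\sqrt T$ and $3\sqrt{2T}$, respectively. Therefore
$$\operatorname{sd}(\alpha_{k+1})\le\Big(\frac2{\sqrt3}+\frac{\sqrt5}3+\frac{1+5\sqrt2}6\Big)\sqrt T\le2\sqrt{3T}.$$

Let $p=\mathbb E[e^{i\theta(a_2-a_1)}]$. The variance bound gives $\operatorname{Re}p\ge1/2$. In distribution, $a_3-a_1$ is the sum of $a_2-a_1$ and an independent copy of $X(T)$. Hence
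$$\mathbb E[e^{i\theta(a_3-a_1)}]=p\varphi,\qquad \varphi=\exp\big(T(e^{i\theta}-1-i\theta)\big).$$
Since $T\theta^2=1/16$,
$$|\operatorname{Im}\varphi|\ge e^{-1/32}\sin\big(T(\theta-\sin\theta)\big)\ge\theta/120.$$
With the best choice of signs,
$$\mathbb E[\alpha_{k+1}]-\mathbb E[\alpha_k]=\frac{|\operatorname{Im}p|+|\operatorname{Im}(p\varphi)|}{6\theta}\ge\frac{\operatorname{Re}p\,|\operatorname{Im}\varphi|}{6\theta}\ge\frac1{1440}.$$

Now take $k=\lfloor\log_3(1/\eta)\rfloor$. By (12) and (13), every coupling has $\mathbb E[V]/b\ge k/720-1$. The result follows from (1). ∎

## Appendix B. Proof of Lemma 4

In this appendix, $C$ and the constants in $O(\cdot)$ are independent of all parameters, and $C_\Lambda$ depends only on $\Lambda$. Put $\delta=\Lambda^{-3}$. We require $\mu\le1$ and $M\ge\max(32A,4/\mu)$. Since $s_0$ is chosen last, $M\varepsilon_0$ is as small as needed.

### Step 1: Sizes of the jumps

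By (3),
$$f_k=f_{k-1}+\Delta_k,\qquad v_k=v_{k-1}-(\tau_k+\Delta_k/2)\Delta_k,\qquad |w_k-w_{k-1}|\le2s_k^2|\Delta_k|.$$
Here and in (14)–(15) we use $|\Delta_k|\le1$, which follows inductively in $k$ from the argument for (16).

Put $u_k=f_k+\varepsilon_{k+1}v_k$ and $e_k=\max(|f_k|,|u_k|)$. The quantity
$$f_{k-1}+\varepsilon_{k+1}v_{k-1}=(1-1/\Lambda)f_{k-1}+u_{k-1}/\Lambda$$
has modulus at most $e_{k-1}$. For an active level, (7) therefore gives

$$\begin{gathered}|\Delta_k|\le2(U\varepsilon_k+e_{k-1}),\qquad |f_k|\le2U\varepsilon_k+2|u_{k-1}|/\Lambda,\\ |u_k-U\varepsilon_k\hat y_k|\le\delta(U\varepsilon_k+e_{k-1}).\end{gathered}\tag{14}$$

For a recovering level,

$$e_k\le e_{k-1}+A\varepsilon_k,\qquad u_k=\Delta_k(1+O(1/\Lambda))+O(e_{k-1}).\tag{15}$$

In both cases, $|\Delta_k|+4e_k\le4e_{k-1}+CA\varepsilon_k$. Telescoping yields, for $i\ge0$,

$$\sum_{k>i}|\Delta_k|+\max_{k>i}e_k\le C(e_i+A\varepsilon_{i+1}).\tag{16}$$

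Since $e_0\le CU\varepsilon_0$, both $\sum_k|\Delta_k|$ and $\max_ke_k$ are at most $\delta$. Then (5) gives

$$1-\varrho_k=\varepsilon_k(1+O(\delta)).\tag{17}$$

We also need a bound that records which levels are recovering. Let $J_k$ be the indicator that level $k$ is recovering, and put
$$\nu_k=U^{-1}\big(s_k|f_k|+8s_k|u_k|+\Lambda^{-2}\varepsilon_k|w_k|\big).$$
We have $\nu_0\le C$, and (14) and (15) give
$$\nu_k\le(1+C_\Lambda J_k)(C+\nu_{k-1}/2).$$
Iteration and Cauchy–Schwarz yield

$$\nu_k^2\le C(1+\Xi_k),\qquad \Xi_k=\sum_{j=0}^k2^{j-k}\Big(\prod_{l=\max(j,1)}^k(1+C_\Lambda J_l)-1\Big).\tag{18}$$

Set $\nu_{-1}=\Xi_{-1}=0$. Expanding the products gives $\Xi_k=\sum_Bc_{k,B}\prod_{l\in B}J_l$, where $B$ ranges over the nonempty subsets of $\{1,\dots,k\}$. The coefficients are nonnegative, and uniformly in $k$,

$$\sum_Bc_{k,B}\,z^{|B|}\le\phi(z):=\sum_{n\ge0}2^{-n}\big((1+C_\Lambda z)^{n+1}-1\big).\tag{19}$$

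Note that $\phi(z)\to0$ as $z\downarrow0$.

### Step 2: Drifts

For a function $F$ of the state, let $\nabla F$ be its increment at a point of $N$. Its *drift* is $\mathcal DF=\dot F+\nabla F$. Put
$$F_k=-a\theta+\theta^2G+\sum_{j\le k}\log(1+\tau_j\theta),\qquad \omega_k=\sum_{j>k}\varepsilon_j|\Delta_j|.$$

Expand (4) in a Laurent series on $|\theta|=\varepsilon_k/2$. For $j>k$, the function $\theta/(1+\tau_j\theta)$ has only nonpositive powers there, and its norm is $O(\varepsilon_j)$. Hence
$$q_k=\prod_{j>k}\Big(1+\frac{\Delta_j\theta}{1+\tau_j\theta}\Big)$$
has only nonpositive powers, and $\|q_k-1\|_k\le C\omega_k$. Also $\|e^{\theta+h_k}-1\|_k\le C\varepsilon_k$. Since $e^{h_K}=e^{h_k}q_k$, in positive degrees we have

$$\mathcal DF_k=e^{-\theta}+2\theta-e^{\theta+h_k}+h_k-E_k,\tag{20}$$

where $E_k=(e^{\theta+h_k}-1)(q_k-1)$ satisfies $\|E_k\|_k\le C\varepsilon_k\omega_k$.

Apart from $E_k$, the coefficients of $\theta^2$ and $\theta^3$ in (20) are
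$$-f_k-f_k^2/2\qquad\text{and}\qquad-(1+f_k)v_k-\big(1+(1+f_k)^3\big)/6.$$
Up to an additive constant, $x_k/\varepsilon_k$ is the $\theta^2$ coefficient of $F_k$ plus $\varepsilon_{k+1}$ times its $\theta^3$ coefficient. Consequently,

$$\mathcal Dx_k=-\varepsilon_ku_k+O(\delta\varepsilon_ke_k+\varepsilon_k^2+\omega_k),\qquad \nabla x_k=\varepsilon_k(v_k+\varepsilon_{k+1}w_k).\tag{21}$$

For $k=0$, (16) gives $\omega_0=O(\varepsilon_0^2)$. The right side of (20) is then $-\theta h_0+O(\varepsilon_0^3)$ in norm. Thus

$$\mathcal Dy_0=-U\varepsilon_0^2\hat y_0+O(\varepsilon_0^2),\qquad |\nabla y_0|\le CU\varepsilon_0.\tag{22}$$

An active level moves by less than $1$ before it is labeled again, so its barrier term stays zero. For a recovering level, $\nabla\ell_k=|\Delta_k|$, and (17) gives $\mathcal D\ell_k=\varepsilon_k|\Delta_k|(1+O(\delta))$. Taylor's formula gives $|\nabla\beta(\ell_k)|\le A\varepsilon_k$ and

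$$0\le\mathcal D\beta(\ell_k)-\beta'(\ell_k)\mathcal D\ell_k\le A\varepsilon_k^2/8,\qquad \beta'(\ell)=1-\max(1,A/\ell).\tag{23}$$

In particular, $|\mathcal Dy_k|\le C(\varepsilon_ke_k+A\varepsilon_k^2+\omega_k)$. Summing and using (16) with $A=\Lambda^2$, we obtain

$$\omega_i+\sum_{k>i}|\mathcal Dy_k|\le C(\varepsilon_ie_i/\Lambda+\varepsilon_i^2).\tag{24}$$

Similarly, the recursions for $v_k$ and $w_k$ give

$$\begin{aligned}\sum_{k\ge i}|\nabla y_k|&\le C\Big(\varepsilon_i|v_i|+\varepsilon_i^2|w_i|+\sum_{k>i}|\Delta_k|+A\varepsilon_i\Big)\\&\le C_\Lambda\varepsilon_i(1+\nu_{i-1}).\end{aligned}\tag{25}$$

Taking $i=0$ shows that these sums never exceed $1$.

These estimates also prove that the process exists for all time. With frozen labels, (4) is a locally Lipschitz differential equation. A recovering $\ell_k$ increases at jumps and decays at most exponentially between them, so it never reaches zero. Each $y_k$ has bounded speed and bounded jumps. It therefore has all exponential moments on bounded time intervals, which justifies Dynkin's formula below.

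### Step 3: A Lyapunov inequality for each set of levels

For $I\subseteq\{0,\dots,K\}$, put
$$Z_I=\prod_{k\in I}\cosh(\mu|y_k|).$$
Let $I$ be nonempty and $i=\min I$. The Hessian of $\log\cosh(\mu|y|)$ is bounded by $\mu^2$, also on $\mathcal H$. Hence (18) and (25) give

$$\begin{aligned}\frac{\mathcal DZ_I}{Z_I}\le{}&\mu\tanh(\mu|y_i|)\Big\langle\frac{y_i}{|y_i|},\mathcal Dy_i\Big\rangle+\mu\sum_{k>i}|\mathcal Dy_k|\\&+C_\Lambda\mu^2\varepsilon_i^2(1+\Xi_{i-1}).\end{aligned}\tag{26}$$

The right side is always at most $C_\Lambda\varepsilon_i^2(1+\Xi_{i-1})$.

By (6), $x_k=d_k+O(M/\Lambda)+O(\Lambda^{-k}|y_0|)$. Every recovering level therefore satisfies

$$\operatorname{sgn}(d_k)\,y_k\ge3M/4-2^{-k}|y_0|.\tag{27}$$

Now assume that $\mu|y_i|\ge1$, that $\Xi_{i-1}\le1$, and that either $i=0$ or $|y_0|\le M$. If $i\ge1$, then $\nu_{i-1}\le C$, so $e_{i-1}\le C\Lambda^{3/2}\varepsilon_i$. There are two cases.

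*Case 1: $i=0$, or level $i$ is active.* Then $\nu_i\le C$, so $e_i\le CU\varepsilon_i$ and (24) is $O(\varepsilon_i^2)$. By (14), (21) and (22),
$$\mathcal Dy_i=-\Lambda^{1/2}\varepsilon_i^2\,y_i/|y_i|+O(\varepsilon_i^2).$$

*Case 2: level $i$ is recovering.* Then $e_i\le CA\varepsilon_i$, so (24) is $O(\Lambda\varepsilon_i^2)$. By (27), $y_i$ has the sign of $d_i$. By (15), (21) and (23),
$$\begin{aligned}\operatorname{sgn}(y_i)\mathcal Dy_i&\le-\varepsilon_i|\Delta_i|\max(1,A/\ell_i)+A\varepsilon_i^2/8+O(\Lambda^{3/2}\varepsilon_i^2)\\&=-\tfrac38\Lambda^2\varepsilon_i^2+O(\Lambda^{3/2}\varepsilon_i^2).\end{aligned}$$

Choose $\Lambda$ so large that, in both cases, the first two terms on the right of (26) sum to at most $-2\mu\varepsilon_i^2$. Then choose $\mu$ so small that the last term is at most $\mu\varepsilon_i^2$.

If one of the three assumptions fails, use the general bound stated after (26). Note that $Z_I\le2Z_{I\setminus\{i\}}$ when $\mu|y_i|<1$. In every state, we obtain

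$$\mathcal DZ_I\le\varepsilon_i^2\Big(-\mu Z_I+C_\Lambda Z_{I\setminus\{i\}}+C_\Lambda\big(\Xi_{i-1}+\mathbf 1_{\{i\ge1,\,|y_0|>M\}}\big)Z_I\Big).\tag{28}$$

### Step 4: Closing the system

By (27), for nonempty $B\subseteq\{1,\dots,K\}$,

$$\prod_{l\in B}J_l\le2\big(2e^{-3\mu M/4}\big)^{|B|}Z_{B\cup\{0\}}.\tag{29}$$

Also $\mathbf 1_{\{|y_0|>M\}}\le2e^{-\mu M}Z_{\{0\}}$.

Put $\Gamma=2C_\Lambda/\mu>1$, with $C_\Lambda$ from (28). We claim that $\mathbb E[Z_I]\le\Gamma^{|I|}$ for all $I$ and all times.

Initially every $Z_I$ equals $1$. Consider the first time at which equality holds for some nonempty $I$. Apply (29) to the expansion of $\Xi_{i-1}$ in (28). The sets $B\cup\{0\}$ that arise are disjoint from $I$. By (19), the expectation of the right side of (28) is then at most
$$\varepsilon_i^2\Gamma^{|I|}\Big(-\frac\mu2+2C_\Lambda\Gamma\big[\phi(2\Gamma e^{-3\mu M/4})+e^{-\mu M}\big]\Big).$$
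This is negative for a sufficiently large $M$, independent of $I$ and $K$. By continuity and Dynkin's formula, $\mathbb E[Z_I]$ was decreasing just before that time. This is a contradiction, and the claim follows.

The claim gives $\mathbb E[e^{\mu|y_0|}]\le2\Gamma$. Together with (19) and (29), it also gives $\mathbb E[\Xi_K]\le1$ for large $M$. Finally, $|f_K|\le U\varepsilon_K\nu_K$, so (18) yields $\mathbb E[f_K^2]\le C_\Lambda\varepsilon_K^2$. ∎

## Appendix C. Proof of Lemma 5

Translate so that $a=0$, and put $\psi(\theta)=P\theta^2/2+\theta^2G(\theta)$. Two integrations by parts give

$$|\gamma(z)|\le\frac{C(P+\|G\|_0)^2}{1+z^2}\sup_{|y|\le2r}|e^{\psi(iy)}|.\tag{30}$$

The supremum is at most $e^{C'\varepsilon_0|y_0|}$, with $C'$ independent of $s_0$. We may choose $s_0$ so that $C'\varepsilon_0\le\mu/4$. This proves (ii).

For (i) we use the saddle-point method. If $c_0$ is small, Cauchy's estimates give $|\psi''-P|\le P/10$ and $|\psi'''|\le CP$ on $|\theta|\le4r$. Thus, for real $|s|\le r$ and $|y|\le2r$,
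$$0\le\psi(s)\le0.55Ps^2,\qquad \operatorname{Re}\psi(s+iy)\le\psi(s)-0.45Py^2.$$
If $|s|\le r/9$ and $sz\le0$, shifting the part of the contour with $|y|\le r$ gives

$$\gamma(z)=\frac1{2\pi}\int_{-r}^re^{(s+iy)z+\psi(s+iy)}\,dy+O(e^{-0.44Pr^2}).\tag{31}$$

For $|z|\le Pr/10$, choose $s$ with $\psi'(s)=-z$. Then $|s|\le r/9$ and $sz\le0$. By Laplace's method, the first term of (31) equals
$$(1+o(1))\frac{e^{sz+\psi(s)}}{\sqrt{2\pi\psi''(s)}},$$
uniformly in $z$ and $G$ as $P\to\infty$. Since $sz+\psi(s)\ge-Pr^2/90$, this dominates the error. Hence $\gamma(z)>0$.

For $|z|>Pr/10$, take $s=-\operatorname{sgn}(z)\,r/10$ in (31). This gives $|\gamma(z)|\le Ce^{-0.004Pr^2}$. By (30), also $|\gamma(z)|\le CP^2/z^2$. Integrating the smaller of these two bounds proves (i). ∎
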